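\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Conflicts and Information Flows in Gradual Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradual mechanism is a dynamic game form in which agents narrow down their types step by step. \citet{CW} state that every gradual mechanism is informationally equivalent to a unique immediate one, and that informational and behavioral equivalence coincide. We give a short, self-contained proof for mechanisms of bounded length with perfect recall, finitely many agents, and arbitrary type spaces. It uses no transformations of game trees. Instead, it reads both an agent's reduced strategies and her information from one binary relation on type profiles. The statement needs two conventions that the original leaves implicit, and we show that it fails without either: an active agent has at least two actions, and behavioral equivalence matches terminal histories that reveal the same types. If arbitrary matchings are allowed, the two equivalences coincide up to a renaming of actions.
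\end{abstract}

\section{Introduction}

Work on dynamic implementation often restricts attention to game forms whose actions are statements about the mover's own type \citep{Li,BG,Mackenzie}. Many such \emph{gradual mechanisms} implement the same social choice function, so a designer needs to know which differences among them have strategic content.

The study of equivalent game trees goes back to \citet{Thompson}. \citet{BLM} show that two finite game structures are behaviorally equivalent exactly when they are linked by coalescing and simultanizing moves and the inverses of these operations. For gradual mechanisms, \citet{CW} replace this test by a comparison of what agents learn and report, called informational equivalence. They also single out one immediate mechanism in each equivalence class. Their argument adapts the two operations to gradual mechanisms, observes that both preserve informational equivalence, identifies immediacy with minimality of the game structure, and invokes the theorem of \citet{BLM}.

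We prove the result of \citet{CW} from the definitions. Say that two type profiles are in \emph{conflict} for an agent if truthful play brings both to one of her information sets and has her act differently there. The equivalence follows from two observations:
\begin{quote}
An agent's reduced strategies are the maximal sets of profiles that are free of her conflicts. The messages she receives are the nonempty sections of her conflict relation.
\end{quote}
Each of the two equivalences therefore says that the mechanisms have the same conflicts. The immediate mechanism is then built in one pass from the root. No outside theorem is used, and type spaces need not be finite.

We keep the original assumptions of finitely many agents, bounded length, and perfect recall, and we make two conventions explicit. First, an active agent has at least two actions, as in \citet{BLM}. Second, behavioral equivalence must either respect the type labels of terminal histories or be compared with informational equivalence up to a renaming of actions. We prove both versions. Appendix~\ref{app:examples} shows that the printed statement is false without these conventions.

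Several ideas have earlier sources. For games of perfect information, \citet{Gurvich} colors each pair of terminal positions by the player who separates them and describes strategies through maximal independent sets. Our conflicts carry this device over to imperfect information, under a name borrowed from event structures \citep{NPW}. \citet{MSS} locate information sets in the normal form. The plan for constructing the immediate mechanism, which is to discard repeated messages and call each agent as early as possible, is the instantizing procedure of \citet{CW}. Our contribution is the section formula \eqref{eq:section}, the direct proof of the equivalence that it yields, and a short complete verification of that construction.

\section{Behavioral Equivalence of Dynamic Game Forms}

Fix a finite set $N$ of agents, nonempty type spaces $\Theta_i$ with product $\Theta$, and a social choice function $f:\Theta\to X$.

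A \emph{dynamic game form} has a tree of histories of bounded length, ordered by precedence $\preceq$. At each non-terminal history a nonempty set of agents is active. Each of them has at least two available actions, and the immediate successors of the history correspond to all profiles of these actions. The histories at which agent $i$ is active are partitioned into information sets, on each of which her available actions are constant. Recall is perfect: on the way to any two histories in one of her information sets, she has met the same information sets and taken the same actions, in the same order. Each terminal history $z\in Z$ has an outcome $\mathcal X(z)\in X$.

A strategy $s_i$ picks an available action at each information set of $i$, and a profile $s$ leads to a terminal history $Z(s)$. Strategies $s_i$ and $\tilde s_i$ are \emph{equivalent} if $Z(s_i,s_{-i})=Z(\tilde s_i,s_{-i})$ for all $s_{-i}$. The equivalence classes are the \emph{reduced strategies}, and $Z(s)$ depends only on the classes of the $s_i$. Primes mark the objects of a second game form $G'$.

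\begin{definition}
Game forms $G$ and $G'$ are \textbf{behaviorally equivalent} if there are bijections $\sigma_i$ between their reduced strategies, one for each $i$, and a bijection $g:Z\to Z'$ such that $g(Z(s))=Z'(\sigma(s))$ for all $s$ and $\mathcal X'(g(z))=\mathcal X(z)$ for all $z$.
\end{definition}

\section{Information Flows and Conflicts}

Suppose that the actions of each agent $i$ are subsets of $\Theta_i$. Let $\Theta_i(h)$ be her last action in the history $h$, or $\Theta_i$ if she has not moved. Put $\Theta(h)=\prod_j\Theta_j(h)$ and $\Theta_{-i}(h)=\prod_{j\ne i}\Theta_j(h)$.

\begin{definition}
A \textbf{gradual mechanism} for $f$ is a dynamic game form in which the actions of an agent $i$ active at $h$ partition $\Theta_i(h)$ into nonempty sets, and $\mathcal X(z)=f(\theta)$ whenever $z\in Z$ and $\theta\in\Theta(z)$.
\end{definition}

The sets $\Theta(h)$ are nonempty, and at each non-terminal history $\Theta(h)$ is partitioned by the sets of the immediate successors. Hence the histories with $\theta\in\Theta(h)$ form a single play, the \emph{play of $\theta$}. It ends at a terminal history $z(\theta)$, and we write $C_i(\theta)=\Theta_i(z(\theta))$. The sets $\Theta(z)$, $z\in Z$, partition $\Theta$, and we call them \emph{cells}. A behavioral equivalence between gradual mechanisms is \emph{label-preserving} if $\Theta(g(z))=\Theta(z)$ for all $z$.\footnote{Such an equivalence forces the two mechanisms to implement the same function. Informational equivalence requires this by definition, so nothing is lost by fixing $f$.}

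By perfect recall, $\Theta_i(h)$ is the same set $P$ at all histories $h$ in an information set of $i$. The union $R$ of the sets $\Theta_{-i}(h)$ over these histories is the \emph{message} she receives there. We call $P\times R$ the \emph{rectangle} of the information set. It contains $\theta$ exactly when the play of $\theta$ meets the information set.

Fix $i$ and $\theta$. List the rectangles of $i$ that contain $\theta$ in the order in which the play of $\theta$ meets them, as $P_1\times R_1,\dots,P_k\times R_k$ with $k\ge0$, and put $P_{k+1}=C_i(\theta)$. This is the \emph{chain} of $i$ at $\theta$. Her action at its $m$th member is $P_{m+1}$, and
\begin{equation}\label{eq:chain}
\Theta_i=P_1\supsetneq\dots\supsetneq P_{k+1}=C_i(\theta),
\qquad R_1\supseteq\dots\supseteq R_k\ni\theta_{-i}.
\end{equation}
The first inclusions are strict because she always has at least two actions. The second hold because, by perfect recall, every history in the $(m+1)$st information set has a predecessor in the $m$th. In particular, distinct information sets of $i$ have distinct rectangles, so we identify an information set with its rectangle.

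\begin{definition}
Profiles $\theta,t\in\Theta$ are in \textbf{conflict} for $i$ if some information set of $i$ contains both of them and has $\theta_i$ and $t_i$ in different actions.
\end{definition}

For $t_i\in\Theta_i$, consider the section
\[
M_i(\theta,t_i)=\{t_{-i}:\ \theta\text{ and }(t_i,t_{-i})\text{ are in conflict for }i\}.
\]
If $t_i\in P_m\setminus P_{m+1}$, the $m$th member of the chain at $\theta$ is the only one that has $\theta_i$ and $t_i$ in different actions. If $t_i\in C_i(\theta)$, no member does. Therefore
\begin{equation}\label{eq:section}
M_i(\theta,t_i)=
\begin{cases}
R_m&\text{if }t_i\in P_m\setminus P_{m+1},\\
\varnothing&\text{if }t_i\in C_i(\theta).
\end{cases}
\end{equation}
In words, the section is the message that $i$ holds when she rules out $t_i$. We say that two mechanisms have the \emph{same conflicts} if their conflict relations agree for every agent. They then have the same cells, since $C_i(\theta)=\{t_i:M_i(\theta,t_i)=\varnothing\}$.

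\begin{proposition}\label{prop:behavior}
Two gradual mechanisms for $f$ admit a label-preserving behavioral equivalence if and only if they have the same conflicts.
\end{proposition}

\begin{proof}
Let $U(s_i)$ be the set of profiles $\theta$ such that, at every information set of $i$ containing $\theta$, the strategy $s_i$ picks the action containing $\theta_i$. Following the play of $\theta$ from the root gives
\begin{equation}\label{eq:meet}
\Theta(Z(s))=\bigcap_{i\in N}U(s_i).
\end{equation}
Every $\theta$ lies in $U(s_j)$ for a truthful strategy $s_j$ of type $\theta_j$, so \eqref{eq:meet} implies
\begin{equation}\label{eq:join}
U(s_i)=\bigcup_{s_{-i}}\Theta(Z(s_i,s_{-i})).
\end{equation}

Each $U(s_i)$ is free of conflicts for $i$. Conversely, any conflict-free set lies in some $U(s_i)$, because all its members in a given information set call for the same action. In particular, two profiles are in conflict exactly when no $U(s_i)$ contains both.

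If $U(s_i)\subseteq U(\tilde s_i)$, then $s_i$ and $\tilde s_i$ are equivalent, by \eqref{eq:meet} and the disjointness of cells. If they are equivalent, then $U(s_i)=U(\tilde s_i)$, by \eqref{eq:join}. Hence $U$ is a bijection from the reduced strategies of $i$ onto her maximal conflict-free sets.

Now a label-preserving equivalence gives $U'(\sigma_i(s_i))=U(s_i)$ by \eqref{eq:join}, so the conflicts agree. Conversely, if the conflicts agree, define $\sigma_i$ by $U'(\sigma_i(s_i))=U(s_i)$ and $g$ by $\Theta(g(z))=\Theta(z)$. Then \eqref{eq:meet} gives $g(Z(s))=Z'(\sigma(s))$. The outcomes at $z$ and $g(z)$ both equal the value of $f$ on $\Theta(z)$.
\end{proof}

\section{Informational Equivalence and Immediacy}

The next two definitions are those of \citet{CW}, written in terms of rectangles.

\begin{definition}
A gradual mechanism is \textbf{immediate} if, for every agent $i$:
\begin{enumerate}
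\item[(I1)] whenever one information set of $i$ precedes another on some play, the later message is a proper subset of the earlier one;
\item[(I2)] each information set $P\times R$ of $i$ contains every non-terminal history $h$ with $\Theta_i(h)=P$ and $\Theta_{-i}(h)\subseteq R$.
\end{enumerate}
\end{definition}

\begin{definition}
Gradual mechanisms $G$ and $G'$ for $f$ are \textbf{informationally equivalent} if:
\begin{enumerate}
\item[(E1)] they have the same cells;\footnote{The original asks that each cell of $G$ be a cell of $G'$. This is the same condition, since both families partition $\Theta$.}
\item[(E2)] whenever an agent has an information set $P\times R$ in one of them, she has an information set $P'\times R$ with $P'\supseteq P$ in the other.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:information}
Two gradual mechanisms for $f$ are informationally equivalent if and only if they have the same conflicts.
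\end{proposition}

\begin{proof}
Assume (E1) and (E2), and fix $i$, $\theta$ and $t_i$. If $t_i\in C_i(\theta)$, then $M_i(\theta,t_i)$ is empty in both mechanisms. Otherwise, by \eqref{eq:chain} and \eqref{eq:section}, it is the smallest member of the family
\[
\{R:\ i\text{ has an information set }P\times R\text{ with }\theta_i,t_i\in P\text{ and }\theta_{-i}\in R\}.
\]
By (E2), this family is the same in both mechanisms. So the conflicts agree.

Conversely, assume that the conflicts agree. We have seen that (E1) follows. Take an information set $P\times R$ of $i$ in $G$ and a profile $\theta$ in it. By \eqref{eq:chain} and \eqref{eq:section}, $R$ is the largest of the sets $M_i(\theta,t_i)$ with $t_i\in P$. Being a nonempty section, $R$ is also a message on the chain of $i$ at $\theta$ in $G'$. Let $P'\times R$ be the first member of that chain with this message. A type $t_i\notin P'$ is ruled out at an earlier member, so $M_i(\theta,t_i)\supsetneq R$, and hence $t_i\notin P$. Thus $P\subseteq P'$. Exchanging $G$ and $G'$ completes (E2).
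\end{proof}

A \emph{renaming} of a game form replaces the actions at each information set one-to-one by new ones, and changes nothing else.

\begin{theorem}
Let $G$ and $G'$ be gradual mechanisms for $f$, with finitely many agents, arbitrary type spaces, bounded length, perfect recall, and at least two actions at every information set.
\begin{enumerate}
\item[(a)] $G$ is informationally equivalent to exactly one immediate gradual mechanism.
\item[(b)] $G$ and $G'$ are informationally equivalent if and only if they admit a label-preserving behavioral equivalence.
\item[(c)] $G$ and $G'$ are behaviorally equivalent, with no restriction on the bijections, if and only if some renaming of $G'$ is a gradual mechanism informationally equivalent to $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Propositions~\ref{prop:behavior} and~\ref{prop:information}. The supplement (c) is deduced from it in Appendix~\ref{app:renaming}. We prove (a).

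\medskip\noindent\emph{Menus.}
Call an information set $P\times R$ of $i$ in $G$ \emph{fresh} if she has no information set $P'\times R$ with $P'\supsetneq P$. Such a set $P'\times R$ would lie on every chain through $P\times R$. So the fresh members of a chain are those at which a message appears for the first time. Keeping only these gives the \emph{fresh chain} of $i$ at $\theta$:
\begin{equation}\label{eq:fresh}
\Theta_i=P^*_1\supsetneq\dots\supsetneq P^*_{\ell+1}=C_i(\theta),
\qquad R^*_1\supsetneq\dots\supsetneq R^*_\ell .
\end{equation}

The \emph{menu} of a fresh set $P\times R$ consists of the actions $a\subseteq P$ that are offered to $i$ somewhere with message $R$ and for which $a\times R$ is not an information set of $i$. Take any $\theta\in P\times R$, and let $m,\dots,n$ be the positions with message $R$ on its full chain, so that $P=P_m$. The actions that are offered with message $R$ and contain $\theta_i$ are $P_{m+1},\dots,P_{n+1}$. For $m<j\le n$, the set $P_j\times R$ is an information set. The set $P_{n+1}\times R$ is not, since it would be a further member of the chain with message $R$. So exactly one item on the menu contains $\theta_i$, namely $P_{n+1}$, which is the term after $P$ in \eqref{eq:fresh}. In particular, the menu partitions $P$ into at least two nonempty sets.

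\medskip\noindent\emph{Existence.}
Grow a mechanism $G^*$ from the root by the following rule.
\begin{quote}
At a history $h$, agent $i$ is active if she has a fresh set $P\times R$ with $\Theta_i(h)=P$ and $\Theta_{-i}(h)\subseteq R$. She then chooses from its menu. The histories at which she uses the same fresh set form one information set. A history at which nobody is active is terminal.
\end{quote}
Consider the play of a profile $\theta$ in $G^*$. A fresh set that qualifies at a history $h$ of this play contains $\theta$, so it is on the fresh chain at $\theta$ and is determined by its first factor $\Theta_i(h)$. The rule is therefore unambiguous, and each agent moves down her fresh chain one term at a time. Plays have length at most $|N|$ times the bound for $G$. Recall is perfect: before using $P\times R$, the agent has used exactly those of her fresh sets that strictly contain it, in decreasing order, and her action at each was the first factor of the next.

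We claim that every agent reaches the end of her fresh chain. Suppose not, and let the play stop at $h^*$. Each unfinished agent $j$ has a pending fresh set, with first factor $\Theta_j(h^*)$, and the play of $\theta$ in the original mechanism $G$ meets all these sets. Let $h$ be the first history on that play to belong to one of them, say to the set $P\times R$ of agent $i$. For every agent $j$ we have $\Theta_j(h^*)=\Theta_j(h')$ for some $h'\succeq h$ on that play: take $h'$ in her pending set if she is unfinished, and $h'=z(\theta)$ otherwise. Hence
\[
\Theta_i(h^*)=P,\qquad \Theta_{-i}(h^*)\subseteq\Theta_{-i}(h)\subseteq R .
\]
So $i$ is active at $h^*$, a contradiction.

By the claim, $G^*$ has the same cells as $G$, and assigning to each cell the value of $f$ on it makes $G^*$ a gradual mechanism for $f$. Also, every profile in a fresh set $P\times R$ passes through the information set of $G^*$ built from it, so that information set has rectangle exactly $P\times R$. Thus the rectangles of $G^*$ are the fresh rectangles of $G$. This gives (E2), because every information set of $G$ is contained in a fresh one with the same message. Finally, (I1) is \eqref{eq:fresh}, and (I2) is the rule.

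\medskip\noindent\emph{Uniqueness.}
Informational equivalence is symmetric and transitive, so it suffices to show that two informationally equivalent immediate mechanisms are equal. By (I1), all their information sets are fresh. Given $P\times R$ in the first, two uses of (E2) give $P'\times R$ in the second and $P''\times R$ in the first, with $P\subseteq P'\subseteq P''$. Freshness forces $P''=P$, and so $P'=P$. The mechanisms therefore have the same rectangles as well as the same cells. Hence they have the same chains, and so the same actions at each rectangle.

In either mechanism, a history $h$ is terminal exactly when $\Theta(h)$ is a cell. By (I2), a non-terminal $h$ belongs to the information set $P\times R$ of $i$ exactly when $\Theta_i(h)=P$ and $\Theta_{-i}(h)\subseteq R$. So a history common to both mechanisms has the same successors and lies in the same information sets in both. By induction on length, the trees and information sets coincide, and $f$ determines the outcomes.
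\end{proof}

\section{Future Work}

The argument uses bounded length to make every chain finite, and we have not treated mechanisms with infinite plays. We also have not reproved the transformation theorem of \citet{BLM}, which applies to general finite game structures. Conflicts can be defined on the terminal histories of any such structure, and it would be interesting to know whether they shorten that proof too.

\begin{thebibliography}{99}

\bibitem[Bade and Gonczarowski(2016)]{BG}
Bade, S. and Y.~A. Gonczarowski (2016).
Gibbard--Satterthwaite Success Stories and Obvious Strategyproofness.
arXiv:1610.04873.

\bibitem[Battigalli et~al.(2020)]{BLM}
Battigalli, P., P.~Leonetti, and F.~Maccheroni (2020).
Behavioral Equivalence of Extensive Game Structures.
\emph{Games and Economic Behavior} 121, 533--547.

\bibitem[Chew and Wang(2022)]{CW}
Chew, S.~H. and W.~Wang (2022).
Information Design of Dynamic Mechanisms.
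arXiv preprint, May 2022.

\bibitem[Gurvich(2009)]{Gurvich}
Gurvich, V. (2009).
Decomposing Complete Edge-Chromatic Graphs and Hypergraphs. Revisited.
\emph{Discrete Applied Mathematics} 157, 3069--3085.

\bibitem[Li(2017)]{Li}
Li, S. (2017).
Obviously Strategy-Proof Mechanisms.
\emph{American Economic Review} 107, 3257--3287.

\bibitem[Mackenzie(2020)]{Mackenzie}
Mackenzie, A. (2020).
A Revelation Principle for Obviously Strategy-Proof Implementation.
\emph{Games and Economic Behavior} 124, 512--533.

\bibitem[Mailath et~al.(1993)]{MSS}
Mailath, G.~J., L.~Samuelson, and J.~M. Swinkels (1993).
Extensive Form Reasoning in Normal Form Games.
\emph{Econometrica} 61, 273--302.

\bibitem[Nielsen et~al.(1981)]{NPW}
Nielsen, M., G.~Plotkin, and G.~Winskel (1981).
Petri Nets, Event Structures and Domains, Part I.
\emph{Theoretical Computer Science} 13, 85--108.

\bibitem[Thompson(1952)]{Thompson}
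Thompson, F.~B. (1952).
Equivalence of Games in Extensive Form.
RAND Research Memorandum RM-759.

\end{thebibliography}

\appendix

\section{Renaming Actions}\label{app:renaming}

We prove part (c), using the relabeling familiar from revelation principles \citep{Li,Mackenzie}. A renaming of $G'$ is behaviorally equivalent to $G'$, so the ``if'' direction follows from (b).

Conversely, let $(\sigma,g)$ be any behavioral equivalence from $G$ to $G'$. For each type $\theta_i$, take a strategy in $G$ that picks the action containing $\theta_i$ wherever there is one. Let $\rho_i(\theta_i)$ be a strategy of $G'$ that represents its image under $\sigma_i$. Then $Z'(\rho(\theta))=g(z(\theta))$ for every $\theta$.

At each information set of $i$ in $G'$, rename the action $a$ as the set of types $\theta_i$ for which $\rho_i(\theta_i)$ makes all her choices leading to that information set and then picks $a$. Perfect recall makes this well defined. The new names at an information set are disjoint, and their union is the new name of her previous action, or $\Theta_i$ if there is none. After the renaming,
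\[
\Theta(g(z))=\{\theta:Z'(\rho(\theta))=g(z)\}=\Theta(z)\qquad\text{for all }z\in Z.
\]
These sets are nonempty, and every action is taken on the way to some terminal history, so every new name is nonempty. The outcome at $g(z)$ is $\mathcal X(z)$, the value of $f$ on $\Theta(z)$. The renamed form is thus a gradual mechanism for $f$, and $g$ is now label-preserving. Part (b) finishes the proof. \qed

\section{Why the Two Conventions Are Needed}\label{app:examples}

\paragraph{Labels.}
Take one agent with types $\{1,2,3\}$ and a constant $f$. Let $G$ consist of one choice between $\{1\}$ and $\{2,3\}$, and $G'$ of one choice between $\{1,2\}$ and $\{3\}$. The two mechanisms are behaviorally equivalent but have different cells. Unrestricted behavioral equivalence therefore does not imply informational equivalence, and the renaming in (c) cannot be omitted.

\paragraph{At least two actions.}
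Suppose that moves with a single action were allowed, and take two agents with $\Theta_1=\Theta_2=\{0,1\}$. At the root, agent 2 reports her type while agent 1 takes the single action $\Theta_1$. Agent 1 then observes the report and reports her own type.

By (E2), in any informationally equivalent mechanism agent 1 has information sets with rectangles $\Theta_1\times\Theta_2$ and $\Theta_1\times\{0\}$. Condition (I2) would put every history of the second into the first, which is impossible. So (a) fails. Deleting agent 1's first move gives a mechanism related to the original by a label-preserving behavioral equivalence, but in it she never receives the message $\Theta_2$. So (b) fails as well.

\end{document}
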